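# A SHORT PROOF OF GAUSSIAN OPTIMALITY IN RATE- AND CLASSIFICATION-CONSTRAINED OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nguyen, Nguyen and Bose state that, for a Gaussian source and label, a jointly Gaussian reconstruction minimizes mean-squared error under rate, classification and perception constraints. We give a short, self-contained proof of this theorem for both of their perception measures, Kullback-Leibler and squared Wasserstein. One monotone change of variable and one integration by parts replace the entropy power inequality, and completing a square replaces the Karush-Kuhn-Tucker analysis. The proof also gives the optimizer, the optimal value and the exact feasible region. Some branches of the published Gaussian and Bernoulli formulas are false, and we prove corrected statements.

## 1 INTRODUCTION

A Gaussian source of variance $\sigma_X^2$, described at rate $R$, can be reproduced with mean-squared error (MSE) $\sigma_X^2e^{-2R}$ and no less. The converse rests on one fact: mutual information bounds correlation with a Gaussian variable (Cover & Thomas, 2006).

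Nguyen, Nguyen & Bose (2026), henceforth NNB, also constrain the law of the reconstruction $Y$ and the uncertainty it leaves about a label $S$. We take their main theorem to be Theorem 6, which says that the resulting distortion-rate-perception-classification (DRPC) function is attained by a jointly Gaussian $Y$. This extremality is what their Gaussian closed forms depend on, whereas their Theorems 1, 3 and 5 adapt earlier coding results.

The label is the difficult part. NNB handle it by matching moments and citing the conditional entropy power inequality (EPI). Matching moments can destroy all information about the label (Appendix A.5), so one should match the rate instead. The known way to finish then uses the EPI.

We show that the classical correlation bound is enough if it is used twice. The first use is on the source and the reconstruction. The second is on the label noise and a copy of the label that has been made Gaussian conditionally on $Y$. The contributions are as follows.

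- We prove NNB's Theorem 6 in full (Theorem 3, Appendices A.2–A.4). Besides calculus, the proof uses only the chain rule, data processing, Jensen's inequality and the maximum-entropy property of the Gaussian law.

- The same argument evaluates the Gaussian tradeoffs. NNB's Theorems 4 and 7 cannot be proved as printed, so we recover their valid branches and correct the others.

- A separate short argument corrects their remaining headline formula, for Bernoulli sources (Theorem 1). The Gaussian proof does not depend on it.

Logarithms are natural and $0\le R<\infty$. For rates in bits, replace $e^{-2R}$ by $2^{-2R}$.

## 2 SYSTEM MODEL AND ONE-SHOT SETTING RESULTS

The encoder sees the source $X$ but not its label $S$. Hence $S\leftrightarrow X\leftrightarrow Y$ is a Markov chain in every problem below.

### 2.1 ONE-SHOT CONSTRAINED OPTIMAL TRANSPORT

**Definition 1.** *A code consists of common randomness $U$ independent of $X$, an encoder $p_{Z|X,U}$ and a decoder $p_{Y|Z,U}$. Its output must have a prescribed law $p_Y$. The one-shot problem is to minimize $\mathbb E[d(X,Y)]$ over codes with $H(Z|U)\le R$ and $H(S|Y)\le C$.*

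### 2.2 BERNOULLI CASE EXPRESSIONS

Let $X\sim\mathrm{Bern}(a)$ and $Y\sim\mathrm{Bern}(b)$ with $0<a,b\le\frac12$, and let $d$ be Hamming distortion. Let $S=X\oplus S_1$, where $S_1\sim\mathrm{Bern}(q)$ is independent noise. A coupling of $X$ and $Y$ is determined by
$$t=\Pr(Y=1|X=1)-\Pr(Y=1|X=0).$$
Put $q_S=a+q-2aq$ and $\kappa=a(1-a)(1-2q)$. With $H_b$ the binary entropy, define
$$c(t)=bH_b\Big(q_S+\frac{\kappa t}{b}\Big)+(1-b)H_b\Big(q_S-\frac{\kappa t}{1-b}\Big).$$

**Theorem 1.** *The one-shot problem is feasible if and only if some $t$ satisfies $c(t)\le C$ and*
$$-\min\Big\{\frac R{H_b(a)},\frac b{1-a}\Big\}\le t\le\min\Big\{\frac R{H_b(a)},\frac ba,\frac{1-b}{1-a}\Big\}.$$
*If $t^\star$ is the largest such $t$, the least distortion is $a+b-2ab-2a(1-a)t^\star$.*

*Proof.* See Appendix A.1. □

**Remark 1.** This differs from NNB's Theorem 2, which is false as printed. At $a=0.3$, $b=0.25$, $q=0.2$, $R=0$ and $C=H_b(0.2)$, its first branch gives the negative distortion $-0.02$.

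## 3 SYSTEM MODEL AND ASYMPTOTIC SETTING RESULTS

### 3.1 ASYMPTOTIC CONSTRAINED OPTIMAL TRANSPORT

NNB's Gaussian theorems concern the two single-letter problems below. We neither use nor reprove the coding theorems that give them their operational meaning.

**Definition 2.** *The distortion-rate-classification function $D(R,C,p_X,p_Y)$ is the infimum of $\mathbb E[(X-Y)^2]$ over channels $p_{Y|X}$ with output law $p_Y$ such that*
$$I(X;Y)\le R,\qquad h(S|Y)\le C.$$
*For $P\ge0$, the DRPC function $D(R,P,C)$ is the same infimum, with the output law restricted only by $\phi(p_X,p_Y)\le P$. Here $\phi(p_X,p_Y)$ is either $W_2^2(p_X,p_Y)$ or $\phi_{KL}(p_Y\|p_X)$.*

### 3.2 GAUSSIAN CASE EXPRESSIONS

From now on $X\sim\mathcal N(\mu_X,\sigma_X^2)$ and $S\sim\mathcal N(\mu_S,\sigma_S^2)$ are jointly Gaussian, with positive variances and covariance $\theta_1$. Set
$$\rho=\frac{\theta_1}{\sigma_X\sigma_S},\qquad r=\sqrt{1-e^{-2R}},\qquad C_{\min}(R)=h(S)+\tfrac12\log(1-\rho^2r^2).$$
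With $W\sim\mathcal N(0,1)$ independent of $(X,S)$, define
$$Y_{\mu,\sigma}=\mu+\sigma\Big(r\,\frac{X-\mu_X}{\sigma_X}+e^{-R}W\Big)\sim\mathcal N(\mu,\sigma^2).\tag{1}$$

**Theorem 2.** *Let $p_Y=\mathcal N(\mu_Y,\sigma_Y^2)$ with $\sigma_Y>0$. The problem with output law $p_Y$ is feasible if and only if $C\ge C_{\min}(R)$. In that case $Y_{\mu_Y,\sigma_Y}$ is optimal, and*
$$D(R,C,p_X,p_Y)=(\mu_X-\mu_Y)^2+\sigma_X^2+\sigma_Y^2-2r\sigma_X\sigma_Y.$$

*Proof.* See Appendix A.3. □

### 3.3 ASYMPTOTIC DRPC FUNCTION FOR GAUSSIAN SOURCES

Define
$$\psi(\sigma)=\begin{cases}(\sigma_X-\sigma)^2&\text{for }W_2^2,\\[1mm] \log\dfrac{\sigma_X}{\sigma}+\dfrac{\sigma^2-\sigma_X^2}{2\sigma_X^2}&\text{for }\phi_{KL},\text{ with }\psi(0)=\infty.\end{cases}$$
In both cases $\psi$ decreases continuously to $0$ on $[0,\sigma_X]$. Let $\sigma(P)$ be the least $\sigma\in[0,\sigma_X]$ with $\psi(\sigma)\le P$.

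**Theorem 3** (Main theorem). *For either perception measure, the DRPC problem is feasible if and only if $C\ge C_{\min}(R)$. Whenever it is feasible, the infimum is attained by the jointly Gaussian reconstruction $Y_{\mu_X,\sigma^\star}$, where $\sigma^\star=\max\{r\sigma_X,\sigma(P)\}$, and*
$$D(R,P,C)=\sigma_X^2e^{-2R}+(\sigma^\star-r\sigma_X)^2.\tag{2}$$
*Moreover, let $Y$ be any minimizer, and let $(X,Y_G)$ be jointly Gaussian with the same first and second moments as $(X,Y)$. Then $Y_G$ is a minimizer.*

*Proof.* See Appendix A.4. □

**Remark 2.** For $C>C_{\min}(R)$, these values agree with the second branch of NNB's Theorem 4 and the first two branches of their Theorems 7 and A.4. The other branches need two corrections.

- They assign finite values at points with $C<C_{\min}(R)$, where nothing is feasible. For instance, $R=0$ makes $Y$ independent of $S$, which excludes every $C<h(S)$.
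- They assign zero distortion when $C>h(S)$ and $R>h(X)$. The distortion is at least $\sigma_X^2e^{-2R}>0$ at every finite rate.

## 4 RELATED WORKS

Coding with a prescribed output law was studied by Saldi et al. (2015). Liu et al. (2022) formulated cross-domain compression as entropy-constrained transport and solved the Bernoulli problem without a label. The right side of (2) is the known Gaussian distortion-rate-perception function, due to Zhang et al. (2021) for $W_2^2$ and to Xie et al. (2024) for $\phi_{KL}$. Our reduction of perception to a constraint on $\sigma_Y$ follows those two works. Wang et al. (2024) derived Gaussian tradeoffs under the conditional-entropy constraint.

The inequality that controls the label, Lemma A.2, is also known. It goes back at least to Oohama (1997), and it is the converse for the scalar Gaussian information bottleneck (Chechik et al., 2005). Its standard proof applies the EPI for each value of $Y$ and averages by convexity; see Courtade (2016, equations (67)–(68)). The EPI in turn has proofs by integration along a Gaussian perturbation (Stam, 1959; Verdú & Guo, 2006; Rioul, 2011) and by transport (Rioul, 2017).

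The shortest complete earlier route that we know uses Rioul's transport proof. It passes to Lieb's linear form of the EPI and reduces to summands with positive continuous densities. It then writes the summands as images of Gaussians, rotates those Gaussians, and conditions on one rotated coordinate. After a change of variable and Jensen's inequality, it returns to entropy powers and averages over $Y$.

We keep the change of variable and Jensen's inequality, but apply them to the *sum*, which is the label itself. Its conditional density is automatically positive and continuous, however irregular the channel $p_{Y|X}$ is. The approximation step, Lieb's form, the rotation and the final convexity step all disappear. In their place we use one integration by parts and the correlation bound that the distortion converse needs anyway. Rioul's argument proves more, since it allows two non-Gaussian summands, but that generality is not needed here.

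The ingredients are borrowed. Monotone transport, Jensen's inequality and integration by parts are the tools of Cordero-Erausquin's (2002) proof of the Gaussian logarithmic Sobolev inequality. That inequality's close relation to the EPI with one Gaussian summand is classical; see Stam (1959) and Courtade (2016). The integration by parts is Stein's (1981) identity, and the information between a noise and a noisy observation is central to Rioul (2011). We claim only their direct combination in Appendix A.2, which we have not seen elsewhere, and the resulting proof and corrections of NNB's statements.

## 5 CONCLUSION

At a given rate, the channel (1) maximizes both the correlation with the source and the information about the label. Rescaling its output changes neither quantity, so the scale can be chosen to meet the perception constraint. In the scalar Gaussian model, the classification constraint therefore decides feasibility and has no other effect on the least distortion.

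# Supplementary Material

## A THEORETICAL RESULTS

### A.1 PROOF OF THEOREM 1

Write $p_x=\Pr(Y=1|X=x)$. The marginals force $p_0=b-at$ and $p_1=b+(1-a)t$. Requiring $p_0,p_1\in[0,1]$ gives the bounds on $t$ that do not involve $R$. Since $\Pr(X=Y=1)=ab+a(1-a)t$, the distortion is $a+b-2ab-2a(1-a)t$, and Bayes' rule gives $H(S|Y)=c(t)$. It remains to show that the least rate realizing this coupling is $|t|H_b(a)$.

**Converse.** Given $U=u$, let $\delta_u$ be the total variation distance between the laws of $Z$ under $X=0$ and $X=1$. These laws can be written as $(1-\delta_u)\nu+\delta_u\nu_x$, with $\nu_0$ and $\nu_1$ disjointly supported. Concavity of entropy gives
$$H(Z|U=u)\ge\delta_uH\big((1-a)\nu_0+a\nu_1\big)\ge\delta_uH_b(a).$$
Decoding cannot increase total variation, so $|t|\le\mathbb E[\delta_U]$. Hence $H(Z|U)\ge|t|H_b(a)$.

**Achievability.** Let $U$ choose among three actions. With probability $|t|$, send $X$, and output $X$ if $t\ge0$ or $1-X$ if $t<0$. With probability $\min(p_0,p_1)$, send nothing and output $1$. Otherwise send nothing and output $0$. This realizes the coupling at rate $|t|H_b(a)$. □

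### A.2 TWO LEMMAS FOR THE GAUSSIAN CASE

**Lemma A.1** (Correlation bound). *If $A$ is a nondegenerate Gaussian variable and $B$ has finite variance, then*
$$\mathrm{Cov}(A,B)^2\le\mathrm{Var}(A)\,\mathrm{Var}(B)\,\big(1-e^{-2I(A;B)}\big).$$

*Proof.* If $B$ is constant or $I(A;B)=\infty$, this is Cauchy-Schwarz. Otherwise standardize both variables and put $k=\mathbb E[AB]$. Since $A-kB$ has variance $1-k^2$,
$$\tfrac12\log(2\pi e)-I(A;B)=h(A-kB\,|\,B)\le h(A-kB)\le\tfrac12\log\big(2\pi e(1-k^2)\big).\qquad\square$$

**Lemma A.2** (Label bound). *If $S\leftrightarrow X\leftrightarrow Y$ and $I(X;Y)<\infty$, then*
$$e^{-2I(S;Y)}\ge1-\rho^2+\rho^2e^{-2I(X;Y)}.$$

*Proof.* Equality is immediate for $\rho\in\{0,\pm1\}$, so let $0<|\rho|<1$. Standardize $X$ and $S$, and write
$$S=\rho X+\tau N,\qquad\tau=\sqrt{1-\rho^2}.$$
The variable $N$ is standard normal and, by the Markov property, independent of $(X,Y)$. Put $I_X=I(X;Y)$ and $I_S=I(S;Y)$, so that $I_S\le I_X<\infty$. Let $\gamma$ and $\Phi$ be the standard normal density and distribution function.

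**Change of variable.** Given $Y=y$, the law of $S$ is a convolution with $\mathcal N(0,\tau^2)$. It therefore has a positive continuous density $f_y$, with distribution function $F_y$. The map $T_y=\Phi^{-1}\circ F_y$ is increasing and $C^1$, and
$$G=T_Y(S)$$
is standard normal. Differentiating $\Phi\circ T_y=F_y$ gives $T_Y'(S)=f_Y(S)/\gamma(G)$. Since $G$ and $S$ have the same law,
$$\mathbb E\log T_Y'(S)=\mathbb E\log\frac{f_Y(S)}{\gamma(S)}=I_S.$$

**Correlation of $N$ and $G$.** For any increasing $C^1$ function $g$, Tonelli's theorem gives
$$\mathbb E\big[N(g(N)-g(0))\big]=\int_{\mathbb R}g'(u)\int_{|u|}^\infty z\gamma(z)\,dz\,du=\mathbb E[g'(N)].$$
Thus $\mathbb E[Ng(N)]=\mathbb E[g'(N)]$. Apply this conditionally on $(X,Y)$ to $g(z)=T_Y(\rho X+\tau z)$. We may then average, because $\mathbb E|NG|\le1$. Jensen's inequality yields
$$\mathbb E[NG]=\tau\,\mathbb E[T_Y'(S)]\ge\tau e^{I_S}.\tag{3}$$

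**Information between $N$ and $G$.** The variable $G$ is a function of $(S,Y)$, and $N$ is independent of $(X,Y)$. Hence
$$I(N;G)\le I(N;S|Y)=h(S|Y)-h(\rho X|Y)=I_X-I_S-\log|\rho|,\tag{4}$$
where the last step uses $h(S)=h(X)$.

Insert (3) and (4) into Lemma A.1 for the pair $(N,G)$:
$$\tau^2e^{2I_S}\le1-\rho^2e^{2I_S-2I_X}.$$
Dividing by $e^{2I_S}$ proves the lemma. □

### A.3 PROOF OF THEOREM 2

**Converse.** Let $Y$ have any law, with $I(X;Y)\le R$. Lemma A.2 gives $e^{-2I(S;Y)}\ge1-\rho^2r^2$, that is,
$$h(S|Y)\ge C_{\min}(R).\tag{5}$$
If the distortion is finite, $Y$ has a mean $\mu_Y$ and a finite variance $\sigma_Y^2$. Lemma A.1 gives $\mathrm{Cov}(X,Y)\le r\sigma_X\sigma_Y$, so
$$\begin{aligned}\mathbb E[(X-Y)^2]&\ge(\mu_X-\mu_Y)^2+\sigma_X^2+\sigma_Y^2-2r\sigma_X\sigma_Y\\&=(\mu_X-\mu_Y)^2+\sigma_X^2e^{-2R}+(\sigma_Y-r\sigma_X)^2.\end{aligned}\tag{6}$$

**Achievability.** For $\sigma>0$, the variable $Y_{\mu,\sigma}$ is jointly Gaussian with $(X,S)$. Its correlation is $r$ with $X$ and $\rho r$ with $S$. A Gaussian pair with correlation $k$ has mutual information $-\frac12\log(1-k^2)$. Thus $I(X;Y_{\mu,\sigma})=R$, and equality holds in both (5) and (6). Take $(\mu,\sigma)=(\mu_Y,\sigma_Y)$. □

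### A.4 PROOF OF THEOREM 3

**Perception constraint.** Every $Y$ of finite variance satisfies
$$\phi(p_X,p_Y)\ge\psi(\sigma_Y),\quad\text{with equality if }p_Y=\mathcal N(\mu_X,\sigma_Y^2).\tag{7}$$
For $W_2^2$, Cauchy-Schwarz shows that every coupling costs at least $(\sigma_X-\sigma_Y)^2$. The nondecreasing affine coupling attains this in the stated Gaussian case. For $\phi_{KL}$, a finite divergence equals
$$-h(Y)+\tfrac12\log(2\pi\sigma_X^2)+\frac{\sigma_Y^2+(\mu_Y-\mu_X)^2}{2\sigma_X^2},$$
and $h(Y)\le\frac12\log(2\pi e\sigma_Y^2)$, with equality for Gaussian $Y$.

**Converse.** By (5), feasibility requires $C\ge C_{\min}(R)$. By (7), a feasible $Y$ of finite distortion has $\sigma_Y\ge\sigma(P)$. On this range, the right side of (6) has its unique minimum at $(\mu_Y,\sigma_Y)=(\mu_X,\sigma^\star)$, where it equals the right side of (2).

**Achievability.** Let $C\ge C_{\min}(R)$ and $Y^\star=Y_{\mu_X,\sigma^\star}$. Since $\sigma(P)\le\sigma^\star\le\sigma_X$, (7) gives $\phi(p_X,p_{Y^\star})=\psi(\sigma^\star)\le P$. If $\sigma^\star>0$, Appendix A.3 shows that $Y^\star$ has rate $R$ and attains equality in (5) and (6). If $\sigma^\star=0$, then $R=0$ and $Y^\star$ is constant, so the same three facts hold directly. Hence $Y^\star$ is feasible and attains (2).

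**Moment matching.** The converse is tight for any minimizer $Y$. This forces $\mu_Y=\mu_X$, $\sigma_Y=\sigma^\star$ and $\mathrm{Cov}(X,Y)=r\sigma_X\sigma^\star$. Therefore $(X,Y_G)$ has the law of $(X,Y^\star)$, and $Y_G$ is a minimizer. □

### A.5 MOMENT MATCHING AWAY FROM THE OPTIMUM

NNB's Lemma A.3 asserts that $h(S|Y)\ge h(S|Y_G)$ for every $Y$ with $S\leftrightarrow X\leftrightarrow Y$. The following counterexample shows why their argument had to be changed. It is not used in the proofs above.

Take $X$ standard normal, $\rho\ne0$, $R>0$ and $V=Y_{0,1}$. Choose $\ell$ so that $\mathbb E[V^2\mathbf 1\{|V|\le\ell\}]=\frac12$. Set $Y=V$ if $|V|\le\ell$, and $Y=-V$ otherwise. This map is a bijection, so
$$h(S|Y)=h(S|V)=C_{\min}(R)<h(S).$$
However, $\mathbb E[X|V]=rV$ gives $\mathrm{Cov}(X,Y)=r\,\mathbb E[VY]=0$. Thus $Y_G$ is independent of $X$, and hence of $S$. It follows that $h(S|Y_G)=h(S)>h(S|Y)$.
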